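# FUNCTIONS WITH PRESCRIBED STRICT STATIONARITY AND REGULARITY CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strict "inf" and "sup" constants of a continuous function on the Euclidean space $\mathbb R^n$ are regarded as functions of the point, and all locally bounded pairs arising in this way are described. For $n\ge2$, each member of the pair is restricted only by semicontinuity and a rectifiability condition. The only link between the two members is that two countable sets must be disjoint. If such a pair is bounded by $M$ in absolute value, it is produced by an $L$-Lipschitz function for every $L>\sqrt2\,M$. The factor $\sqrt2$ cannot be lowered in any dimension $n\ge2$. For $n=1$ the description is different: the two constants have the same absolute value outside a countable set.

**Key words:** Variational analysis, weak stationarity, strong regularity, limiting slope, Lipschitz function, rectifiability, topological degree.

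## 1 Introduction

Kruger [13] classified stationarity and regularity properties of a real-valued function by means of local constants. The "inf" constants measure descent and the "sup" constants measure ascent. Each has a strict version, which takes nearby points into account. The zeros of a strict constant are weakly stationary points, and its nonzero values quantify strong regularity. For a continuous function $\varphi$ on $\mathbb R^n$, all the strict constants are expressed through two of them, $\hat\tau[\varphi]\le0$ and $\hat\tau^+[\varphi]\ge0$.

According to [13], the sum of these two constants vanishes at points of strict differentiability and is nonnegative when $\varphi$ is convex. It is also observed there that "inf" and "sup" properties can differ at an individual point. We ask the global question: *which pairs of functions on $\mathbb R^n$ have the form $(-\hat\tau[\varphi],\hat\tau^+[\varphi])$?* We answer it for locally bounded pairs $(a,b)$ and the Euclidean norm. Unbounded pairs and infinite-dimensional spaces are not covered by the characterization.

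For $n\ge2$ the answer has three parts. The first concerns each function separately. Apart from lower semicontinuity, the only restriction on $a$ is that every nonempty relatively open part of a set $\{0<a<c\}$ meets some rectifiable curve in positive length. The same holds for $b$.

The second part says that $a$ and $b$ are almost independent. An isolated point of a set $\{a<c\}$ must be a strict local minimizer of $\varphi$, so it cannot also be an isolated point of a set $\{b<c'\}$. There is no other relation. In particular, any two closed sets are the sets of weakly inf-stationary and weakly sup-stationary points of one Lipschitz function.

The third part is quantitative. A pair satisfying these conditions and bounded by $M$ can be realized with any Lipschitz constant greater than $\sqrt2\,M$, and the factor $\sqrt2$ is optimal for every $n\ge2$. If $a$ and $b$ are continuous, any constant greater than $M$ suffices.

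Inverse problems have been studied for other derivative-like objects. Clarke subdifferential mappings on the line are characterized in [1], and Lipschitz functions with prescribed or very large subdifferentials are constructed in [2, 3, 7]. The equation prescribing the (non-strict) slope on a compact metric space is studied in [15]. Characteristic functions that are pointwise Lipschitz constants are the subject of [4].

The closest result known to us is due to Wójcicki [16] and concerns the local Lipschitz modulus, an upper analogue of the strict constants. It determines which characteristic functions are such moduli on the line, and gives separate necessary and sufficient conditions in higher dimensions. We know of no earlier characterization of the strict constants as functions of the point, singly or in pairs. Other ideas used below are credited where they occur.

Section 2 recalls the constants, and Section 3 derives the necessary conditions. Section 4 develops the local modifications from which the main theorem is proved in Section 5. Optimal Lipschitz constants are discussed in Section 6, and the case $n=1$ is settled in Section 7.

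We write $|\cdot|$ for the Euclidean norm, $B_\rho(x)$ for a closed ball, $B_\rho$ for $B_\rho(0)$, and $\mathcal H^k$ for the $k$-dimensional Hausdorff measure. We also put $[\alpha]_-=\min(\alpha,0)$ and $[\alpha]_+=\max(\alpha,0)$.

## 2 Strict Constants

Let $\varphi:\mathbb R^n\to\mathbb R$ be continuous. Following [13], set
$$\theta_\rho[\varphi](x)=\min_{u\in B_\rho(x)}\varphi(u)-\varphi(x),\qquad \tau[\varphi](x)=\liminf_{u\to x}\frac{[\varphi(u)-\varphi(x)]_-}{|u-x|}.$$
By [13, Theorem 1], these two quantities generate the same strict constant, namely
$$\hat\tau[\varphi](x)=\lim_{\delta\to+0}\ \sup_{u\in B_\delta(x)}\tau[\varphi](u).$$
Its "sup" counterpart is $\hat\tau^+[\varphi]=-\hat\tau[-\varphi]$. The function $\varphi$ is *weakly inf-stationary* at $x$ if $\hat\tau[\varphi](x)=0$, and *strongly inf-regular* otherwise. The "sup" notions are defined in the same way.

It is convenient to use the nonnegative quantities
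$$s[\varphi]=-\tau[\varphi],\qquad \hat s[\varphi]=-\hat\tau[\varphi].$$
Thus $s[\varphi]$ is the slope of [8]. The function $\hat s[\varphi]$ is its greatest lower semicontinuous minorant, called the limiting slope in [9]. The definitions give
$$s[\varphi](x)<c\quad\Longrightarrow\quad \theta_\rho[\varphi](x)>-c\rho\ \text{ for all small }\rho>0. \tag{1}$$

**Definition 1.** $\varphi$ *realizes* the pair of functions $(a,b)$ if $\hat s[\varphi]=a$ and $\hat s[-\varphi]=b$ at every point of $\mathbb R^n$.

The next two facts are standard; compare the Basic Lemma in [12, Chapter 1].

**Proposition 1.** *Let $c>0$ and $s[\varphi]\ge c$ in the interior of $B_\rho(x)$. Then $\varphi(u)\le\varphi(x)-c\rho$ for some $u$ with $|u-x|=\rho$.*

*Proof.* For $0<c'<c$, minimize $\varphi+c'|\cdot-x|$ over $B_\rho(x)$. At an interior minimizer the slope of $\varphi$ would be at most $c'$. Hence every minimizer $u$ lies on the sphere, and $\varphi(u)+c'\rho\le\varphi(x)$. Let $c'\to c$ and use compactness. □

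**Proposition 2.** *Let continuous functions $\varphi_j$ converge uniformly to $\varphi$. If $a$ is lower semicontinuous and $s[\varphi_j]\ge a$ for all $j$, then $\hat s[\varphi]\ge a$.*

*Proof.* Let $0<c<a(x)$. Then $a>c$ on some ball $B_r(x)$. By Proposition 1, $\theta_\rho[\varphi_j](x)\le-c\rho$ for all $j$ and all $\rho\le r$. This inequality passes to $\varphi$, so $s[\varphi](x)\ge c$ by (1). Thus $a$ is a lower semicontinuous minorant of $s[\varphi]$. □

## 3 Necessary Conditions

Call a Borel set *thick* if its intersection with some rectifiable curve has positive $\mathcal H^1$-measure. In other words, a thick set is one that is not purely 1-unrectifiable.

**Definition 2.** Let $a:\mathbb R^n\to[0,\infty]$.

(i) $a$ is *admissible* if it is lower semicontinuous and, for every open $V$ and every $c>0$, the set $V\cap\{0<a<c\}$ is either empty or thick.

(ii) $I(a)$ is the set of all $z$ such that $z$ is an isolated point of $\{a<c\}$ for some $c>0$.

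Rational values of $c$ suffice in (ii), so $I(a)$ is countable. Every continuous $a\ge 0$ is admissible and has $I(a)=\emptyset$.

**Theorem 1.** *Let $\varphi$ be continuous on $\mathbb R^n$, $n\ge1$, and let $a=\hat s[\varphi]$.*

*(i) $a$ is admissible.*

*(ii) If $z$ is an isolated point of $\{a<c\}$, then $\varphi(x)\ge\varphi(z)+c|x-z|$ for all $x$ near $z$.*

*Proof.* (i) Suppose that $0<a(x^\circ)<c$ for some $x^\circ\in V$. Choose $\alpha>0$ and an open neighborhood $W\subset V$ of $x^\circ$ on which $a>\alpha$. Some $x\in W$ satisfies $s[\varphi](x)<c$. By (1), there are a ball $B=B_\rho(x)\subset W$ and a number $\Delta$ such that
$$-\theta_\rho[\varphi](x)<\Delta<c\rho .$$
For $k\ge1$ and $u\in B$, put
$$w_k(u)=\frac{k}{k+1}\inf_{v\in B}\big(a(v)+k|u-v|\big).$$
These functions are continuous, satisfy $\alpha/2\le w_k<a$, and increase pointwise to $a$ on $B$.

Let $d_k(u)$ be the infimum of $\int_\gamma w_k\,ds$ over rectifiable curves $\gamma$ in $B$ from $x$ to $u$. Then
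$$|d_k(v)-d_k(u)|\le|v-u|\max_{[u,v]}w_k .$$
Let $u_k$ minimize $\varphi+d_k$ over $B$. If $u_k$ were interior, this estimate would give $s[\varphi](u_k)\le w_k(u_k)<a(u_k)$, which is impossible. Hence $|u_k-x|=\rho$, and $d_k(u_k)\le\varphi(x)-\varphi(u_k)<\Delta$.

Choose curves $\gamma_k$ in $B$ from $x$ to $u_k$ with $\int_{\gamma_k}w_k\,ds\le\Delta$. Their lengths are at most $2\Delta/\alpha$. After parametrization with constant speed on $[0,1]$, a subsequence converges uniformly to a Lipschitz curve $\gamma$ from $x$ to the boundary of $B$. Weighted length is lower semicontinuous under uniform convergence, so $\int_\gamma w_i\,ds\le\Delta$ for each $i$.

Let $\Gamma$ be the image of $\gamma$. Monotone convergence and the area formula give
$$\int_\Gamma a\,d\mathcal H^1\le\int_\gamma a\,ds\le\Delta<c\rho\le c\,\mathcal H^1(\Gamma).$$
Therefore $\Gamma\cap\{a<c\}$ has positive length. This set lies in $V\cap\{0<a<c\}$.

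(ii) We have $s[\varphi]\ge a\ge c$ on some set $B_r(z)\setminus\{z\}$. Since $a(z)<c$, it follows that $s[\varphi](z)<c$. Choose $s[\varphi](z)<c_1<c_2<c$, and decrease $r$ so that $\varphi\ge\varphi(z)-c_1r$ on $B_r(z)$. All $x$ sufficiently close to $z$ satisfy
$$\varphi(x)<\varphi(z)-c_1r+c_2(r-|x-z|).$$
For such $x$ and any $c'\in[c_2,c)$, the minimum of $\varphi+c'|\cdot-x|$ over $B_r(z)$ is therefore attained in the interior. The slope of $\varphi$ at a minimizer is at most $c'$, so the minimizer is $z$. Thus $\varphi(z)+c'|x-z|\le\varphi(x)$. Let $c'\to c$. □

A point cannot be both a strict local minimizer and a strict local maximizer. This gives the following consequence.

**Corollary 1.1.** *If a continuous function realizes $(a,b)$, then $a$ and $b$ are admissible and $I(a)\cap I(b)=\emptyset$.*

**Remark 1.** The curve in the proof of (i) is a variant of a near-steepest descent curve; see [9, Theorem 3.4]. Admissibility is analogous to the Denjoy–Clarkson property of derivatives [6] and to its $\mathcal H^1$ version for gradients of differentiable functions [11].

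**Example 1.** Let $E\subset\mathbb R^2$ be closed and $0\le\alpha<1$. Put $a=\alpha$ on $E$ and $a=1$ elsewhere. If $\alpha=0$, then $a$ is admissible for every $E$. If $\alpha>0$, it is admissible exactly when all nonempty relatively open subsets of $E$ are thick. In that case $E$ can be a circle, but it cannot be a point or the von Koch curve.

## 4 Local Modifications

In this section $n\ge2$, the numbers $0<m<L$ are fixed, and
$$U=U(m,L)=\{p\in\mathbb R^n:\ m<|p|<L\}.$$
This set is open and connected. Points are written as $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$.

We use three properties of the Clarke subdifferential $\partial_C\varphi$ of a locally Lipschitz function [5, Sections 2.1 and 2.5]. It is upper semicontinuous, with nonempty compact convex values. The set $\partial_C\varphi(x)$ is the convex hull of the limits of gradients along sequences tending to $x$ outside any given null set. Its support function majorizes the upper directional derivatives of $\varphi$. Apply the last property to $\pm\varphi$, in the direction opposite to the subgradient of least norm. This gives
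$$s[\pm\varphi](x)\ge\min\{|p|:\ p\in\partial_C\varphi(x)\}. \tag{2}$$

We also use the usual logarithmic cutoff. For every $\delta>0$ there are $\Lambda>2$ and a smooth function $\chi:\mathbb R^n\to[0,1]$ such that
$$\chi=1\text{ on }B_2,\qquad \chi=0\text{ outside }B_\Lambda,\qquad |x|\,|\nabla\chi(x)|\le\delta. \tag{3}$$
It suffices to take a slowly varying function of $\log|x|$. The last inequality in (3) is invariant under dilations.

A *modification* of $\varphi$ in an open set $W$ is a locally Lipschitz function that equals $\varphi$ outside a compact subset of $W$.

**Proposition 3.** *Let $\varphi$ be locally Lipschitz, with $\partial_C\varphi\subset U$ on an open set $W$. Let $z\in W$ and $q\in U$. Then $\varphi$ has a modification $\psi$ in $W$ that is affine with gradient $q$ near $z$ and satisfies $\partial_C\psi\subset U$ on $W$.*

*Proof.* We may assume that $z=0$ and $\varphi(0)=0$. Suppose first that $C=\operatorname{conv}(\partial_C\varphi(0)\cup\{q\})$ lies in $U$. Choose $\delta>0$ with $C+B_{(2L+1)\delta}\subset U$, and then a ball $B_{2r}\subset W$ on which $\partial_C\varphi\subset C+B_\delta$. Dilate $\chi$ so that its support lies in $B_r$, and put
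$$\psi(x)=(1-\chi(x))\varphi(x)+\chi(x)\langle q,x\rangle .$$
On $B_{2r}$ we have $|\langle q,x\rangle-\varphi(x)|\le2L|x|$. Hence, almost everywhere in this ball,
$$\nabla\psi=(1-\chi)\nabla\varphi+\chi q+(\langle q,x\rangle-\varphi)\nabla\chi\in C+B_{(2L+1)\delta}.$$
The last set is compact and convex, so $\psi$ is as required.

In general, join a point $q_0\in\partial_C\varphi(0)$ to $q$ by a polygonal line in $U$ with vertices $q_0,\dots,q_k=q$. Apply the first case to $q_0,\dots,q_k$ in turn. □

The next proposition inserts a valley with a given floor profile $h$ into a linear function.

**Proposition 4.** *Let $m<K<L/\sqrt2$. There exist $\delta\in(0,1)$ and $\Lambda>2$ with the following property. Suppose that*

- *$r>0$ and $T\subset[-r,r]$ is compact;*
- *$h:\mathbb R\to\mathbb R$ is $K$-Lipschitz, $h(0)=0$, $h'=K$ outside $[-r,r]$, and $h$ is affine with derivative $K$ or $-K$ on each component of $\mathbb R\setminus T$;*
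- *$g:\mathbb R\to\mathbb R^{n-1}$ is $\delta$-Lipschitz and $g(0)=0$.*

*Put $\Sigma=\{(t,g(t)):t\in T\}$, a subset of the interior of $B_{2r}$. Then there is a Lipschitz function $\psi$ such that $\psi=Kt$ outside $B_{\Lambda^2r}$, $\partial_C\psi\subset U$ outside $\Sigma$, and*
$$\psi(t,y)=h(t)+K|y-g(t)|\quad\text{on }B_{2r}. \tag{4}$$

*Proof.* Choose $\delta>0$ with $K-5K\delta>m$ and $\sqrt2K+5K\delta<L$, and take $\chi$ and $\Lambda$ from (3). Put $\chi_1(x)=\chi(x/r)$, $\chi_2(x)=\chi(x/(\Lambda r))$, and
$$\psi(x)=Kt+\chi_1(x)\big(h(t)-Kt\big)+\chi_2(x)K|y-g(t)|.$$
Only the assertion about $\partial_C\psi$ needs proof.

The graph $G$ of $g$ is a null set. The unit vector $\nu(x)=(y-g(t))/|y-g(t)|$ is continuous outside $G$. Since $|h(t)-Kt|\le2K|x|$ and $|y-g(t)|\le2|x|$, almost everywhere we have
$$|\nabla\psi-P|\le5K\delta,\qquad\text{where}\quad P=\big((1-\chi_1)K+\chi_1h',\ \chi_2K\nu\big).$$
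Both components of $P$ have norm at most $K$. So all Clarke subgradients of $\psi$ have norm at most $\sqrt2K+5K\delta<L$.

Fix $\bar x=(\bar t,\bar y)\notin\Sigma$. We find a unit vector $v$ such that $\langle P(x),v\rangle\to K$ as $x\to\bar x$.

- If $|\bar x|>\Lambda r$, then $\chi_1=0$ near $\bar x$. Take $v=(1,0)$.
- If $|\bar x|\le\Lambda r$ and $\bar x\notin G$, then $\chi_2=1$ near $\bar x$. Take $v=(0,\nu(\bar x))$.
- If $\bar x\in G$, then $\bar t\notin T$. When $h'=K$ near $\bar t$, take $v=(1,0)$. When $h'=-K$ near $\bar t$, we have $|\bar t|\le r$, so $\chi_1=1$ near $\bar x$. Then take $v=(-1,0)$.

Consequently $\langle p,v\rangle\ge K-5K\delta>m$ for every $p\in\partial_C\psi(\bar x)$. □

**Proposition 5.** *Let $\sqrt2\,m<L$ and $\varepsilon>0$. Let $\varphi$ be locally Lipschitz, with $\partial_C\varphi\subset U$ on an open set $W$.*

*(i) Let $z\in W$ and let $D$ be countable. There are a point $z'\in W\setminus D$ and a modification $\psi$ of $\varphi$ in $W$ such that $|\psi-\varphi|\le\varepsilon$, $\partial_C\psi\subset U$ on $W\setminus\{z,z'\}$, the point $z$ is a local minimizer of $\psi$, and*
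$$s[-\psi](z)>m,\qquad s[\pm\psi](z')>m.$$

*(ii) Let $F\subset W$ be thick, $0<c\le m$ and $c'>c$. There are a compact set $\Sigma\subset F$, a point $z\in\Sigma$ and a modification $\psi$ of $\varphi$ in $W$ such that $|\psi-\varphi|\le\varepsilon$, $\partial_C\psi\subset U$ on $W\setminus\Sigma$, and*
$$s[\psi]\ge c\ \text{ and }\ s[-\psi]>m\ \text{ on }\Sigma,\qquad s[\psi](z)<c'.$$

*Proof.* Fix $K\in(m,L/\sqrt2)$, and take $\delta$ and $\Lambda$ from Proposition 4. In both parts we use orthonormal coordinates with origin $z$, and work in an open ball $W'\subset W$ about $z$ of radius at most $\varepsilon/(2L)$.

By Proposition 3, applied in $W'$, we first make the function equal to a constant plus $Kt$ near $z$. We then replace $Kt$ by a function from Proposition 4, with $r$ so small that $B_{\Lambda^2r}$ lies inside this neighborhood. The original and final functions are $L$-Lipschitz on $W'$ and agree on its boundary. So they differ by at most $\varepsilon$. It remains to choose $T$, $h$ and $g$ and, in (ii), the point $z$ and the coordinates.

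(i) Take $g=0$ and $T=\{-r,0\}$. Let $h'=-K$ on $(-r,0)$ and $h'=K$ outside $[-r,0]$. Choose $r$ so that $z'=(-r,0)\notin D$. By (4), the new function is $\psi(z)+K|t|+K|y|$ near $z$, and $\psi(z')-K|t+r|+K|y|$ near $z'$. The assertions follow.

(ii) Up to an $\mathcal H^1$-null set, a rectifiable curve is covered by countably many embedded $C^1$ arcs [10, 3.2.29]. Hence some such arc contains a compact set $F'\subset F$ of positive length. Let $z\in F'$ be an interior point of the arc at which $F'$ has density one. Direct the $t$-axis along the tangent at $z$. Near $z$ the arc is the graph of a $C^1$ function $g_0$ with $g_0(0)=0$ and $g_0'(0)=0$.

Choose $c_1$ with $c<c_1<\min(c',K)$. Restrict $g_0$ to $[-r,r]$ and extend it by constants to a continuous function $g$ on $\mathbb R$. For small $r$, the Lipschitz constant of $g$ is at most $\min(\delta,c_1/c-1)$. Put
$$T=\{t\in[-r,r]:(t,g(t))\in F'\},\qquad h(t)=\int_0^t\big(c_1\mathbf 1_T+K\mathbf 1_{\mathbb R\setminus T}\big).$$

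Let $(t,g(t))\in\Sigma$. By (4), changing $y$ raises $\psi$ at the rate $K>m$. For small $\xi>0$, moving to $(t-\xi,g(t-\xi))$ lowers $\psi$ by at least $c_1\xi$ over a distance of at most $c_1\xi/c$. This proves the two estimates on $\Sigma$.

Finally, $T$ has density one at $0$, so $h'(0)=c_1$. Since $\psi(t,y)-\psi(z)\ge h(t)$ near $z$, we get $s[\psi](z)\le c_1<c'$. □

## 5 Prescribed Constants

In dimensions greater than one, the conditions of Corollary 1.1 are also sufficient.

**Theorem 2.** *Let $n\ge2$ and let $a,b:\mathbb R^n\to[0,\infty)$ be locally bounded. The following are equivalent.*

*(i) $(a,b)$ is realized by a continuous function;*

*(ii) $(a,b)$ is realized by a locally Lipschitz function;*

*(iii) $a$ and $b$ are admissible and $I(a)\cap I(b)=\emptyset$.*

*If these conditions hold, $a,b\le M$ and $L>\sqrt2\,M$, then $(a,b)$ is realized by an $L$-Lipschitz function.*

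*Proof.* The implication (ii) ⇒ (i) is trivial, and (i) ⇒ (iii) is Corollary 1.1. Assume (iii).

*Step 1: the initial function.* Choose positive continuous functions $m(\cdot)$, $L(\cdot)$ and a smooth function $\varphi_0$ such that, everywhere,
$$\max(a,b)\le m,\qquad \sqrt2\,m<L,\qquad m<|\nabla\varphi_0|<L.$$
In general, take a smooth positive majorant $m$ of $\max(a,b)$, and put $\varphi_0(t,y)=2\int_0^tm(\xi,y)\,d\xi$ and $L=2|\nabla\varphi_0|$. For the last assertion of the theorem, take instead the given constant $L$, a constant $m\in(M,L/\sqrt2)$ and a linear $\varphi_0$.

Call $x$ *free* for a locally Lipschitz function $\psi$ if $\partial_C\psi(x)\subset U(m(x),L(x))$. By (2), both slopes $s[\pm\psi](x)$ then exceed $\max(a(x),b(x))$. By upper semicontinuity of $\partial_C\psi$, every free point has an open neighborhood $W$ and constants $m_0,L_0$ such that
$$\sqrt2\,m_0<L_0,\qquad\text{and}\qquad m\le m_0,\quad L_0\le L,\quad \partial_C\psi\subset U(m_0,L_0)\quad\text{on }W. \tag{5}$$
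All points of such a set $W$ are free, and Proposition 5 applies in $W$ to both $\psi$ and $-\psi$.

*Step 2: the places to be modified.* Consider triples $(\sigma,V,c)$, where $\sigma=\pm1$, $V$ is an open ball with rational center and radius, and $c>0$ is rational. Keep those for which $V$ meets $\{a<c\}$ if $\sigma=1$, and meets $\{b<c\}$ if $\sigma=-1$. Enumerate them as $(\sigma_j,V_j,c_j)$, $j\ge1$. Write $a_j=a$ if $\sigma_j=1$, and $a_j=b$ otherwise. Let $J_1$ be the set of $j$ for which $V_j$ meets $\{0<a_j<c_j\}$, and let $J_2$ be the set of remaining indices.

For $j\in J_2$, the set
$$Z_j=V_j\cap\{a_j<c_j\}=V_j\cap\{a_j=0\}$$
is nonempty and closed in $V_j$. If it has an isolated point, let $z_j$ be one; then $z_j\in I(a_j)$. Otherwise $Z_j$ is uncountable. In that case choose $z_j\in Z_j$ outside $I(a)\cup I(b)$ and different from all points chosen earlier. Since $I(a)\cap I(b)=\emptyset$,
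$$z_i=z_j\quad\Longrightarrow\quad\sigma_i=\sigma_j. \tag{6}$$
Put $D=\{z_j:j\in J_2\}$, and $F_j=\{z_j\}$ for $j\in J_2$.

For $j\in J_1$, choose $c_j'<c_j$ such that $V_j\cap\{0<a_j<c_j'\}$ is nonempty. By admissibility, this set contains a Borel subset $E_j$ of a rectifiable curve with $\mathcal H^1(E_j)>0$. Passing to subsets, we arrange that each $E_j$ has at most one third of the length of its predecessor. Then the sets
$$F_j=E_j\setminus\Big(D\cup\bigcup_{k\in J_1,\ k>j}E_k\Big),\qquad j\in J_1,$$
have positive length. They are pairwise disjoint and disjoint from $D$.

*Step 3: the induction.* We construct locally Lipschitz functions $\varphi_j$ with the following properties.

(A) $s[\varphi_j]\ge a$ and $s[-\varphi_j]\ge b$ everywhere.

(B) All points outside $F_1\cup\dots\cup F_j\cup N_j$ are free for $\varphi_j$, where $N_j$ is a finite set disjoint from $D$.

(C) For each $i\in J_2$ with $i\le j$, the point $z_i$ is a local minimizer of $\sigma_i\varphi_j$.

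(D) $s[\sigma_j\varphi_j](x_j)<c_j$ for some $x_j\in V_j$, and $|\varphi_j-\varphi_{j-1}|\le\varepsilon_j$.

Here $\varepsilon_1=1$, and the later numbers $\varepsilon_j>0$ are specified below. The function $\varphi_0$ satisfies (A)–(C). Suppose that $\varphi_{j-1}$ has been constructed. There are three cases.

If $j\in J_2$ and $z_j=z_i$ for some $i<j$, put $\varphi_j=\varphi_{j-1}$. Property (D) holds with $x_j=z_j$ by (6) and (C).

If $j\in J_2$ and $z_j$ is new, then $z_j$ is free for $\varphi_{j-1}$ by (B). Take a neighborhood $W$ of $z_j$ as in (5). Apply Proposition 5 (i) to $\sigma_j\varphi_{j-1}$ with $z=z_j$, and call the result $\sigma_j\varphi_j$. Put $x_j=z_j$ and add $z'$ to $N_{j-1}$. Property (A) holds at $z'$. It also holds at $z_j$, because $a_j(z_j)=0$.

If $j\in J_1$, all but finitely many points of $F_j$ are free for $\varphi_{j-1}$. Countably many neighborhoods as in (5) cover these points, so $F_j\cap W$ is thick for one such neighborhood $W$. Apply Proposition 5 (ii) to $\sigma_j\varphi_{j-1}$ with
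$$F=F_j\cap W,\qquad c=\min(c_j',m_0),\qquad c'=c_j.$$
Call the result $\sigma_j\varphi_j$, and put $x_j=z$. Property (A) holds on $\Sigma$, because $a_j\le c$ there.

In the last two cases, all other points of $W$ remain free, and the function is unchanged near every point outside $W$. The earlier points $z_i$ lie outside $W$, since local extrema are not free. Hence (A)–(D) hold.

By (1) and (D), there is a ball $B_{\rho_j}(x_j)\subset V_j$ such that
$$\mu_j:=\theta_{\rho_j}[\sigma_j\varphi_j](x_j)+c_j\rho_j>0.$$
Put $\varepsilon_{j+1}=\min(\varepsilon_j/2,\mu_j/5)$.

*Step 4: the limit.* The functions $\varphi_j$ converge uniformly to a function $\varphi$, and $|\varphi-\varphi_j|\le2\mu_j/5$. By (B), $|\nabla\varphi_j|\le L$ almost everywhere. So $\varphi$ is locally Lipschitz, and it is $L$-Lipschitz when $L$ is constant. Property (A) and Proposition 2 give $\hat s[\varphi]\ge a$ and $\hat s[-\varphi]\ge b$.

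On the other hand,
$$\theta_{\rho_j}[\sigma_j\varphi](x_j)\ge-c_j\rho_j+\mu_j/5>-c_j\rho_j .$$
By Proposition 1, some point of $V_j$ satisfies $s[\sigma_j\varphi]<c_j$. Now fix $x$ and a rational $c>a(x)$. For every rational ball $V$ containing $x$, the triple $(1,V,c)$ is on our list. Hence $\hat s[\varphi](x)\le c$. This proves $\hat s[\varphi]\le a$, and $\hat s[-\varphi]\le b$ follows in the same way. □

Theorem 2 also describes the combined and dual constants of [13]. The dual constant $\eta[\varphi](x)$ is the limit, as $\delta\to+0$, of the infimum of the norms of Fréchet subgradients of $\varphi$ at points of $B_\delta(x)$. Equivalently, it is the distance from the origin to the limiting subdifferential at $x$.

**Corollary 2.1.** *Let $n\ge2$ and let $a:\mathbb R^n\to[0,\infty)$ be locally bounded. Each of the equations*
$$-\hat\tau[\varphi]=a,\qquad -\max(\hat\tau[\varphi],\hat\tau[-\varphi])=a,\qquad \eta[\varphi]=a$$
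*has a locally Lipschitz solution $\varphi$ if and only if $a$ is admissible.*

*Proof.* By [13, Theorem 4], $\hat s[\varphi]\le\eta[\varphi]$, and $\eta[\varphi]\le\hat s[\varphi]/(1-\hat s[\varphi])$ wherever $\hat s[\varphi]<1$. Applying this to $\lambda\varphi$ and letting $\lambda\to+0$ gives $\eta[\varphi]=\hat s[\varphi]$. So the first and third equations coincide.

For sufficiency, apply Theorem 2 with any continuous $b\ge a$. Necessity follows from Theorem 1, because the minimum of two admissible functions is admissible. To see this, restrict attention to the open set where both are positive. □

**Corollary 2.2.** *Let $n\ge2$ and let $A,A'\subset\mathbb R^n$ be closed. There is a Lipschitz function that is weakly inf-stationary exactly on $A$ and weakly sup-stationary exactly on $A'$.*

*Proof.* Take $a=\min(1,\operatorname{dist}(\cdot,A))$ and $b=\min(1,\operatorname{dist}(\cdot,A'))$, with $\operatorname{dist}(\cdot,\emptyset)=\infty$. □

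**Example 2.** The choice $A=\mathbb R^n$, $A'=\emptyset$ gives a Lipschitz function that is weakly inf-stationary at every point and strongly sup-regular at every point.

## 6 Optimal Lipschitz Constants

In Proposition 5 (i), each new minimizer comes with a saddle point $z'$. The gradient near $z'$ has norm $\sqrt2K$, although both slopes at $z'$ equal $K$. A degree count shows that this loss cannot be avoided.

**Theorem 3.** *Let $n\ge2$. Put $a=0$ on $\mathbb Z^n$, $a=1$ elsewhere, and $b\equiv1$. This pair satisfies condition (iii) of Theorem 2, and every $L$-Lipschitz function realizing it has $L\ge\sqrt2$.*

*Proof.* Both functions are admissible, and $I(b)=\emptyset$. Suppose that an $L$-Lipschitz function $\varphi$ realizes the pair, with $L<\sqrt2$.

Let $S$ be the unit sphere, $\Omega=\mathbb R^n\setminus\mathbb Z^n$ and $\rho(x)=\operatorname{dist}(x,\mathbb Z^n)$. Define
$$\kappa(x,u)=\frac{\varphi(x)-\varphi(x-\rho(x)u)}{\rho(x)},\qquad x\in\Omega,\ u\in S.$$
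By Proposition 1, for every $x\in\Omega$ there are $u_x,v_x\in S$ such that
$$\kappa(x,u_x)\ge1,\qquad \varphi(x+\rho(x)v_x)\ge\varphi(x)+\rho(x).$$
Fix $\lambda\in(0,1)$ with $1+\lambda>\sqrt2L$. If $\kappa(x,u)\ge\lambda$, then comparing the values at $x+\rho(x)v_x$ and $x-\rho(x)u$ gives $1+\lambda\le L|u+v_x|$. Thus
$$\kappa(x,u)\ge\lambda\quad\Longrightarrow\quad\langle u,v_x\rangle\ge\frac{(1+\lambda)^2}{2L^2}-1>0. \tag{7}$$

Consider the continuous vector field
$$\Phi(x)=\int_S[\kappa(x,u)-\lambda]_+\,u\;d\mathcal H^{n-1}(u),\qquad x\in\Omega .$$
The function $\kappa(x,\cdot)$ is $L$-Lipschitz, and $\kappa(x,u_x)\ge1$. So the integral of $[\kappa(x,\cdot)-\lambda]_+$ has a positive lower bound independent of $x$. By (7), there is $\beta>0$ such that
$$|\Phi(x)|\ge\langle\Phi(x),v_x\rangle\ge\beta\qquad\text{for all }x\in\Omega. \tag{8}$$

The numerator of $\kappa(\cdot,u)$ is $3L$-Lipschitz, and $|\kappa|\le L$. Hence $\kappa(\cdot,u)$ is $8L$-Lipschitz on $\{\rho\ge1/2\}$. By (8), the map $\Psi=\Phi/|\Phi|$ is Lipschitz on that set, with some constant $C$.

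Let $z\in\mathbb Z^n$. For $x\ne z$ near $z$, put $w=(x-z)/|x-z|$. Then $\rho(x)=|x-z|$, and Theorem 1 (ii) with $c=1$ gives $\kappa(x,w)\ge1$. By (7) and (8), both $w$ and $\Phi(x)$ have positive inner product with $v_x$. The segment between them therefore misses the origin. Consequently $\Psi$ has degree one on small spheres about $z$.

By additivity of the degree, $\Psi$ has degree $(2N+1)^n$ on the boundary of the cube $[-N-\frac12,N+\frac12]^n$, for every positive integer $N$. This boundary lies in $\{\rho\ge1/2\}$. The integral formula for the degree of a Lipschitz map now yields
$$(2N+1)^n\,\mathcal H^{n-1}(S)\le C^{n-1}\cdot2n(2N+1)^{n-1}.$$
This is false for large $N$. □

**Remark 2.** In the plane, the idea that the ratio of the Lipschitz and openness constants limits the branching of level sets appears in Maleva's work [14].

The factor $\sqrt2$ is needed only for discontinuous data.

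**Theorem 4.** *Let $n\ge2$ and let $a,b:\mathbb R^n\to[0,M]$ be continuous. For every $L>M$, the pair $(a,b)$ is realized by an $L$-Lipschitz function.*

*Proof.* Choose $M<m<K<L$, and put $U=U(m,L)$ and $\varphi_0=Kt$. Use the triples from the proof of Theorem 2. We construct functions $\varphi_j$ satisfying (A) and (D), with $\partial_C\varphi_j\subset U$ outside a finite union of closed segments. The choice of $\varepsilon_j$ and Step 4 then apply unchanged.

At stage $j$, the nonempty open set $V_j\cap\{a_j<c_j\}$ contains a point $z$ outside the earlier segments. Take $z$ as the origin, and choose $c$ with $a_j(z)<c<\min(c_j,K)$. Choose $\delta>0$ and an open ball $W$ about $z$, of radius at most $\varepsilon_j/(2L)$ and missing those segments, such that
$$m<K-2K\delta,\qquad K+2K\delta<L,\qquad a_j<c-2K\delta\ \text{ on }W.$$
By Proposition 3, we can modify $\sigma_j\varphi_{j-1}$ in $W$ so that it equals a constant plus $Kt$ near $z$. With $\chi$ from (3) and $r$ sufficiently small, replace $Kt$ by
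$$\psi(x)=K\big(t\cos\alpha(x)+|y|\sin\alpha(x)\big),\qquad\alpha(x)=\chi(x/r)\arccos(c/K).$$
Call the resulting function $\sigma_j\varphi_j$.

The variation of $\alpha$ contributes at most $K|x|\,|\nabla\alpha(x)|\le2K\delta$ to the derivative of $\psi$ in any unit direction. Off the axis $\{y=0\}$, the function $\psi$ is therefore smooth with gradient in $U$. On the axis, use the directions $(-1,0)$ and $(\cos\alpha,\nu\sin\alpha)$, where $\nu$ is any unit vector in $\mathbb R^{n-1}$. They give
$$s[\psi]\ge c-2K\delta>a_j,\qquad s[-\psi]\ge K-2K\delta>m .$$
Thus (A) holds, and the only new exceptional set is the part of the axis in $B_{\Lambda r}$. Finally, $\psi(0)=0$ and $\psi\ge ct$ near the origin. So $s[\psi](z)\le c<c_j$, which gives (D). □

## 7 Functions of One Variable

On the line, a set is thick exactly when it has positive Lebesgue measure. Here the two constants are far from independent.

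**Theorem 5.** *Locally bounded functions $a,b:\mathbb R\to[0,\infty)$ form a pair realized by a continuous function if and only if the following three conditions hold.*

*(i) $a$ and $b$ are admissible and $I(a)\cap I(b)=\emptyset$;*

*(ii) $a(x)=b(x)$ whenever both numbers are positive;*

*(iii) each component of $\{a>0\}$ contains at most one zero of $b$, and each component of $\{b>0\}$ contains at most one zero of $a$.*

*In that case $a=b$ outside a countable set, and the pair is realized by a locally Lipschitz function with $|\varphi'|=\max(a,b)$ almost everywhere.*

*Proof. Necessity.* Condition (i) is Corollary 1.1. Suppose that $\varphi$ is increasing on an open interval $V$, and let $c>0$. By Proposition 1, each of the conditions "$s[\varphi]\ge c$ on $V$" and "$s[-\varphi]\ge c$ on $V$" is equivalent to $\varphi(t)-ct$ being nondecreasing on $V$. The decreasing case is symmetric. Hence $a=b$ on every open interval of monotonicity.

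On a component of $\{a>0\}$, the function $\varphi$ has no local minimizers. It is therefore strictly monotone there, or it increases strictly up to one point and then decreases strictly. At that point $b=0$, and elsewhere in the component $b=a$. The same reasoning applies to $-\varphi$. This proves (ii) and (iii), which imply that $a=b$ outside a countable set.

*Sufficiency.* Put
$$f=\max(a,b),\qquad G=\{f>0\},\qquad P=\{b=0<a\},\qquad Q=\{a=0<b\}.$$
By (iii), the set $P\cup Q$ has no accumulation point in the open set $G$, and points of $P$ and $Q$ alternate in each component of $G$. So we can choose $\omega:G\to\{-1,1\}$ that is locally constant outside $P\cup Q$, changes from $1$ to $-1$ at points of $P$, and changes from $-1$ to $1$ at points of $Q$.

Call a component of $G$ *plain* if it misses $P\cup Q$. On each plain component the sign is at our disposal. Enumerate the rational intervals that contain infinitely many plain components. In each of them in turn, give opposite signs to two plain components not used before. Choose the remaining signs arbitrarily. Put $\omega=0$ outside $G$, and define
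$$\varphi(x)=\int_0^x\omega f .$$
Points of $P$ are strict local maximizers of $\varphi$, and points of $Q$ are strict local minimizers. By symmetry it suffices to prove that $\hat s[\varphi]=a$.

If $a(x)>0$, then $x\notin Q$, so $\varphi$ decreases as one moves away from $x$ on at least one side. Since $f\ge a$ and $a$ is lower semicontinuous, $s[\varphi](x)\ge a(x)$. Hence $\hat s[\varphi]\ge a$.

Suppose that $a(x)<c<\hat s[\varphi](x)$ for some $x$ and $c$. Then $s[\varphi]\ge c$ on an open interval $V$ containing $x$. In particular, $\varphi$ has no local minimizer in $V$. So $V$ misses $Q$ and contains at most one point of $P$. By (ii), $f=a$ on $V$. Therefore $a=|\varphi'|\ge c$ almost everywhere in $V$.

Admissibility now shows that $V\cap\{0<a<c\}$ is empty. Consequently
$$Z=V\cap\{a<c\}=V\setminus G$$
is a null set that contains $x$ and is closed in $V$. An isolated point of $Z$ would have a punctured neighborhood on which $a=b\ge c$, and would thus belong to $I(a)\cap I(b)$. Hence $Z$ has no isolated points.

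It follows that every open subinterval of $V$ meeting $Z$ contains infinitely many components of $G$, all but at most one of them plain. Take two disjoint rational intervals of this kind. The left one contains a component with $\omega=-1$, and the right one contains a component with $\omega=1$. Then $\varphi$ has a local minimizer in $V$, which is a contradiction. □
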